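\documentclass[12pt]{article}
\usepackage[a4paper,left=2cm,right=2cm,bottom=3cm,top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Controllability time of discrete-time linear systems on Lie groups when the spectrum lies on the unit circle}
\author{Claude}
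\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete-time linear system with compact control range on a connected Lie group with finite semisimple center. Assume that its reachable set from the identity is open and that its automorphism has only eigenvalues of modulus one. We prove that the system is controllable, and that the time needed to control the ball of radius $r$ is either bounded by a polynomial in $r$ or lies between two exponentials. Both cases occur. The worst polynomial degree is $s^{(1/2+o(1))\log_2 s}$, where $s$ is the Loewy length of the Lie algebra under the adjoint group and the automorphism. The same alternative holds on every connected Lie group for controllable systems with such a spectrum.
\end{abstract}

\section{Introduction}

This paper asks how many steps are needed to control a discrete-time linear system
\[
\Sigma:\quad x_{k+1}=f_{u_k}(x_k)=f_{u_k}(e)f_0(x_k),\qquad u_k\in U,
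\]
where $f_0$ is an automorphism of a connected Lie group $G$ and $U\subset\R^m$ is a compact neighborhood of $0$. These systems were introduced by Colonius, Cossich and Santana \cite{CCS}. For solvable $G$, their controllability was related in \cite{ACCS} to the eigenvalues of $df_0$ and to the openness of the reachable set $\cR$ of the identity. Our starting point is the main theorem of Cavalheiro, Cossich and Santana \cite{source}. It states that $\Sigma$ is controllable if $G$ has finite semisimple center, $\cR$ is open, and $df_0=e^{\mathcal D_1}\circ\cdots\circ e^{\mathcal D_n}$ for commuting derivations $\mathcal D_i$ with purely imaginary eigenvalues.

In continuous time, the corresponding theorems are due to Da Silva \cite{DS16} for solvable groups and to Ayala and Da Silva \cite{ADS} for groups with finite semisimple center. Recently Da Silva \cite{DS26} showed that openness of the reachable set of any one point suffices. All these theorems are qualitative: they do not estimate the time needed to reach a distant point.

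Let $T(r)$ be the least number of steps in which every point at distance at most $r$ from $e$ can be reached from $e$ and steered to $e$. Our main result is the following. \textit{Let $G$ be a connected Lie group with finite semisimple center and let $f_0$ be any automorphism such that all eigenvalues of $df_0$ have modulus $1$. If $\cR$ is open, then $\Sigma$ is controllable, and either}
\[
T(r)\le Cr^{(s+1)\nu(s)+1}\quad(r\ge1)\qquad\textit{or}\qquad ce^{cr}\le T(r)\le Ce^{Cr}\quad(r\ge1).
\]
Here $s\le\dim G$ is the depth of Definition \ref{def:depth}, and $\nu(s)=s\lfloor s/2\rfloor\lfloor s/4\rfloor\cdots1$. Thus the time is never more than exponential, and if it is subexponential, then it is polynomial. With the same spectral hypothesis, the alternative also holds for controllable systems on arbitrary connected Lie groups. Removing the restriction on the form of $df_0$ is the smaller part of the improvement over \cite{source}; the estimates are the main point.

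Already for the systems of \cite{source}, the exponential case occurs, and the best polynomial exponent valid in depth at most $s$ is $s^{(1/2+o(1))\log_2s}$, as in our bound. This optimality concerns the worst case as the depth tends to infinity. We do not compute the exponent of every individual system.

Section 2 fixes notation and collects facts from Lie theory. In Section 3 we state the main theorem and prove it by means of an auxiliary system and a change of drift. Section 4 contains the examples that establish optimality.

\section{Preliminaries}

\subsection{General properties}

Throughout, $G$ is a nontrivial connected Lie group with Lie algebra $\g$, and $u\mapsto f_u(e)$ is continuous. Lie subgroups need not be closed. The letters $c,C$ denote positive constants. They may change from line to line and depend on the fixed data, but not on the radius $r\ge1$, the time, or the point to be reached.

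Let $\cR_k$ be the set of points reachable from $e$ in $k$ steps, and let $\cC_k$ be the set of points that can be steered to $e$ in $k$ steps. Put $\cR=\bigcup_{k\ge1}\cR_k$ and $\cC=\bigcup_{k\ge1}\cC_k$. The system is \emph{controllable} if $\cR=\cC=G$.

For an automorphism $\theta$ of $G$, we regard $\theta$ as an element of $G\rtimes_\theta\Z$, so that $\theta g\theta^{-1}=\theta(g)$. Write $\hat G=G\rtimes_{f_0}\Z$. Its elements act on $G$ by conjugation and on $\g$ by $\Ad$. Put $\cS_k=(\cR_1f_0)^k\subset\hat G$. Since $f_u(g)=(f_u(e)f_0)\,g\,f_0^{-1}$,
\begin{equation}\label{eq:S}
\cS_k=\cR_kf_0^k,\qquad \cS_k^{-1}=\cC_kf_0^{-k}.
\end{equation}
Consequently
\begin{equation}\label{eq:R}
\cR_{k+l}=\cR_kf_0^k(\cR_l),\qquad \cC_{k+l}=\cC_kf_0^{-k}(\cC_l),\qquad \cC_k=f_0^{-k}(\cR_k^{-1}).
\end{equation}
The sets $\cR_k$ and $\cC_k$ are compact, contain $e$, and increase with $k$. If $e\in\inte\cR_k$ for some $k$, then $\cR$ is open. The set $\cS=\bigcup_{k\ge1}\cS_k$ is a semigroup, and its interior is stable under multiplication by $\cS$ on either side.

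Fix an inner product on $\g$. Let $|g|$ be the distance from $e$ to $g$ in the corresponding right-invariant Riemannian metric, and let $B(r)=\{g:|g|\le r\}$. Then
\[
|gh|\le|g|+|h|,\qquad |g^{-1}|=|g|,\qquad B(\varepsilon)^k=B(k\varepsilon),\qquad |\theta(g)|\le|d\theta|\,|g|,
\]
where $|d\theta|$ is the operator norm. The intrinsic length in a connected Lie subgroup $H$ is written $|\cdot|_H$.

\begin{definition}
The \emph{controllability time} of $\Sigma$ is $T(r)=\inf\{k\ge1:B(r)\subset\cR_k\cap\cC_k\}$.
\end{definition}

Any point of $B(r)$ can be steered to any other in exactly $k$ steps, for every $k\ge2T(r)$.

We write $\|w\|$ for one plus the word length of $w\in G\rtimes_\theta\Z$ with respect to a compact symmetric generating set. Different choices give comparable lengths, continuous homomorphisms increase such lengths by at most a constant factor, and $\|g\|\le C(1+|g|)$ for $g\in G$; see \cite{CH}.

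\subsection{Facts from Lie theory}

We call a linear map \emph{neutral} if all its eigenvalues have modulus $1$, and \emph{elliptic} if it is also diagonalizable over $\mathbb C$. The integer powers of a neutral map grow at most polynomially, and those of an elliptic map are bounded. An automorphism of $G$ is called neutral if its differential is.

Let $\fr r$ be the radical of $\g$, $\fr n$ its largest nilpotent ideal, and $\fr l$ a Levi subalgebra, with connected subgroups $R,N,L$. Besides the Levi--Malcev theorem and the Iwasawa and Bruhat decompositions, we use the following standard facts.
\begin{itemize}
\item[(F1)] The group $\Aut(\g)$ has finitely many components, and every derivation maps $\fr r$ into $\fr n$. Hence the identity component $\Aut(\g)^0$ acts on $\g/\fr n\cong\fr r/\fr n\oplus\fr l$ by inner automorphisms.
\item[(F2)] A connected semisimple linear group has finite center.
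\item[(F3)] (Clifford) A finite-dimensional completely reducible representation of a group is completely reducible for every normal subgroup.
\item[(F4)] (Campbell--Hausdorff) In a simply connected nilpotent group of class at most $t$, a product $x$ of $k$ elements of a fixed compact set satisfies $|\log x|\le Ck^t$.
\end{itemize}

For $W\in\g$, let $\delta_W$ be the hyperbolic part of $\ad W$, which acts by $\operatorname{Re}\lambda$ on the generalized $\lambda$-eigenspace of $\ad W$. It is a derivation, and it is a polynomial in $\ad W$ without constant term. Let $\g^+(W)$ be the sum of its eigenspaces with positive eigenvalue. For fixed $W$, conjugation by powers of $\exp(-W)$ gives
\begin{equation}\label{eq:log}
|\exp X|\le C\log(2+|X|),\qquad X\in\g^+(W).
\end{equation}

\begin{lemma}\label{lem:JM}
Let $L$ be a connected semisimple Lie group and let $a\in L$ have neutral $\Ad(a)$. Then $a=b\exp E$, where $\Ad(b)$ is elliptic and fixes elements $E,A,F\in\fr l$, possibly all zero, with $[A,E]=2E$, $[A,F]=-2F$ and $[E,F]=A$. Moreover $|\exp kE|\le C\log(2+|k|)$.
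\end{lemma}

\begin{proof}
The Jordan decomposition is $\Ad(a)=\sigma e^{\ad E}$, where $\sigma$ is an elliptic automorphism, $\ad E$ is nilpotent and $\sigma E=E$. Put $b=a\exp(-E)$. If $E\ne0$, the set $\{A\in[E,\fr l]:[A,E]=2E\}$ is a nonempty affine space, and each of its points is completed to a triple by a unique $F$ (Jacobson--Morozov, see \cite[Ch.~VIII, \S11]{Bou}). The compact group $\overline{\langle\sigma\rangle}$ fixes a point of this space, hence a triple. The last assertion is \eqref{eq:log} with $W=A$.
\end{proof}

\section{Conditions for controllability}

\begin{definition}[\cite{ADS}]
The group $G$ has \emph{finite semisimple center} if all its connected semisimple Lie subgroups have finite center.
\end{definition}

\begin{definition}\label{def:depth}
The \emph{depth} of $\Sigma$ is the least $s$ for which there are $df_0$-invariant ideals $\g=\g_1\supset\dots\supset\g_{s+1}=0$ such that $\hat G$ acts completely reducibly on each \emph{layer} $\g_i/\g_{i+1}$.
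\end{definition}

We fix such a chain. Clearly $s\le\dim G$. If $G$ is nilpotent and $df_0=e^D$ with $D$ a nilpotent derivation, then $s$ is the nilpotency class of $\g\rtimes\R D$. In general $N$ acts unipotently on $\g$, so by (F3) it acts trivially on the layers. Define the nondecreasing function $\nu$ by
\[
\nu(0)=1,\qquad \nu(t)=t\,\nu(\lfloor t/2\rfloor)\quad(t\ge1).
\]
The rest of this section proves the following theorem.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a linear system of depth $s$ on a connected Lie group $G$, and suppose that every eigenvalue of $df_0$ has modulus $1$. Assume that
\begin{itemize}
\item[(a)] $G$ has finite semisimple center and $\cR$ is open, or
\item[(b)] $\Sigma$ is controllable.
\end{itemize}
Then $\Sigma$ is controllable, and exactly one of the following holds:
\begin{itemize}
\item[(Pol)] $T(r)\le Cr^{(s+1)\nu(s)+1}$ for some $C>0$ and all $r\ge1$;
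\item[(Exp)] $ce^{cr}\le T(r)\le Ce^{Cr}$ for some $c,C>0$ and all $r\ge1$.
\end{itemize}
Moreover:
\begin{enumerate}
\item If $\Ad(g)|_{\fr r}$ is neutral for every $g\in G$, then (Pol) holds.
\item If $G$ is nilpotent, then $T(r)\le Cr^{\nu(s)}$.
\item If $G$ is semisimple, or if $df_0$ is diagonalizable over $\mathbb C$, then $T(r)\le Cr$.
\end{enumerate}
\end{theorem}

The reason for the gap is as follows. We construct a second drift $\gamma\in\hat G$ whose powers stay at logarithmic distance from the corresponding powers of $f_0$, and for which arbitrarily small controls give polynomial time. If $T$ is not exponential, then some power of $\gamma$ lies in the interior of $\cS$, and $\Sigma$ can imitate the system with drift $\gamma$.

\subsection{Semigroups and controllability}

We first show that a neighborhood of $e$ is reached in bounded time. The next lemma follows the method of \cite{DS16,ACCS}.

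\begin{lemma}\label{lem:sub}
Suppose that $f_0$ is neutral and $\cR$ is open. Let $P$ be a connected $f_0$-invariant Lie subgroup. If its Lie algebra $\fr p$ has a solvable $df_0$-invariant ideal $\fr u$ such that $df_0$ is elliptic on $\fr p/\fr u$, then $P\subset\cR$.
\end{lemma}

\begin{proof}
By \eqref{eq:R}, if $f_0^{-j}(g)\in\cR$ for all $j\ge0$, then $\cR g\subset\cR$. An irreducible neutral map is elliptic. Refining the derived series of $\fr u$, we thus obtain invariant subalgebras $0=\fr p_0\subset\dots\subset\fr p_n=\fr p$, each an ideal of the next, with $df_0$ elliptic on each quotient. Let $P_i$ be the corresponding connected subgroups.

Suppose that $P_{i-1}\subset\cR$, so that $\cR P_{i-1}\subset\cR$. For $X\in\fr p_i$ we have $df_0^{-j}X\in X_j+\fr p_{i-1}$ with $X_j\in\fr p_i$ and $|X_j|\le C|X|$. Since $\fr p_{i-1}$ is an ideal of $\fr p_i$, we have $\exp(X_j+\fr p_{i-1})\subset\exp(X_j)P_{i-1}$ \cite[Lemma 3.1]{Wu}. For small $X$ this gives $f_0^{-j}(\exp X)\in\cR P_{i-1}\subset\cR$ for all $j$, and so $\cR\exp X\subset\cR$. These elements $\exp X$ generate $P_i$ as a semigroup. Hence $P_i\subset\cR$.
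\end{proof}

\begin{proposition}\label{prop:local}
Under the hypotheses of Theorem \ref{thm:main}, $e\in\inte\cR_p\cap\inte\cC_p$ for all large $p$.
\end{proposition}

\begin{proof}
It suffices to find $k$ and $y\in\inte\cR_k$ with $f_0^{-k}(y^{-1})\in\cR$. Indeed, by \eqref{eq:R} some $\cR_{k+l}$ then contains the neighborhood $\cR_ky^{-1}$ of $e$, and $\cC_{k+l}$ is a neighborhood of $e$ too. By Baire's theorem some $\cR_k$ has nonempty interior. This settles case (b), and in case (a) it shows that $\inte\cS\ne\emptyset$.

Assume (a). Observing the system every $q$ steps replaces $f_0$ by $f_0^q$ and does not change $\cR$. By (F1) we may therefore assume that $df_0\in\Aut(\g)^0$. Let $\bar\g=\g/\fr r$ and $\bar G=\Aut(\bar\g)^0$, and let $\rho:\hat G\to\bar G$ be induced by $\Ad$. The restriction $\rho|_G$ is onto, and its kernel $R\,Z(L)$ has finitely many components.

Write $\rho(f_0)=b\exp E$ as in Lemma \ref{lem:JM}, and let $\bar\g_j$ be the $j$-eigenspace of $\ad A$. Let $\bar P$ be the normalizer in $\bar G$ of $\sum_{j\ge0}\bar\g_j$. This parabolic subgroup has finitely many components and contains $b$ and $\exp E$. Let $P$ be the identity component of $G\cap\rho^{-1}(\bar P)$. Then $P\rtimes\Z$ has finite index in $\rho^{-1}(\bar P)$. Lemma \ref{lem:sub}, with $\fr u$ the preimage of $\sum_{j>0}\bar\g_j$, gives $P\subset\cR$.

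Let $\hat G$ act on $\bar G/\bar P$, with base point $x_0$. The Bruhat cell $\Omega=\exp(\sum_{j<0}\bar\g_j)x_0$ is open and dense, and $\exp(tA)$ contracts its compact subsets to $x_0$ as $t\to+\infty$. Multiplication of matrices in $\mathrm{SL}_2(\R)$ gives
\[
\exp(-nE)=\exp(-F/n)\,\exp((\log n)A)\,w\,\exp(-F/n),
\]
where $w\in\bar G$ is the image of $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Since $b$ lies in a compact group fixing $x_0$, it follows that $f_0^{-n}x\to x_0$ for every $x\in w^{-1}\Omega$. Now $\cS x_0=\cR x_0$ is a neighborhood of $x_0$ and $f_0\in\cS$. Hence $\cS x_0$ contains $w^{-1}\Omega$ and is dense.

In particular $\cS x_0$ meets the nonempty open set $(\inte\cS)^{-1}x_0$, so some element of $\inte\cS$ fixes $x_0$. A positive power of it has the form $yf_0^k$ with $y\in P$. Then $y\in\inte\cR_k$ and $f_0^{-k}(y^{-1})\in P\subset\cR$.
\end{proof}

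\subsection{An auxiliary system}

Let $\theta$ be an automorphism of a connected Lie group, and let $V$ be any compact neighborhood of $e$. The \emph{auxiliary system} is $x_{k+1}=v_k\theta(x_k)$ with $v_k\in V$. Its reachable sets and its minimal time function are
\[
V_k=V\theta(V)\cdots\theta^{k-1}(V)=(V\theta)^k\theta^{-k},\qquad \tau(g)=\inf\{k\ge1:g\in V_k\}.
\]
Constants may depend on $\theta$ and $V$. Suppose that $N'$ is a $\theta$-invariant subgroup and $g\in V_kN'$. Writing $g=v\theta^k(x)$ with $v\in V_k$, we obtain $x\in N'$ such that
\begin{equation}\label{eq:corr}
\|x\|\le\|g\|+Ck,\qquad \tau(g)\le k+\tau(x).
\end{equation}

Let $\theta$ be a neutral automorphism of a nilpotent group with Lie algebra $\fr n$. Write $d\theta=\sigma e^D$, with $\sigma$ an elliptic automorphism and $D$ a nilpotent derivation commuting with it. Put $\fr n_1=\fr n$ and $\fr n_{i+1}=[\fr n,\fr n_i]+D\fr n_i$. For $i\ge2$ these are the terms of the lower central series of the nilpotent algebra $\fr n\rtimes\R D$, so $[\fr n_i,\fr n_j]\subset\fr n_{i+j}$. The \emph{class} of $\theta$ is the least $t$ with $\fr n_{t+1}=0$.

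\begin{proposition}\label{prop:nil}
Let $\theta$ be a neutral automorphism of class at most $t$ of a simply connected nilpotent group $N$. Then $\tau(g)\le C\|g\|^{\nu(t)}$ for all $g\in N$.
\end{proposition}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. The ideal $\fr n'=\fr n_{\lfloor t/2\rfloor+1}$ is abelian and invariant. By induction applied to $N/\exp\fr n'$, and by \eqref{eq:corr}, there are $k\le C\|g\|^{\nu(\lfloor t/2\rfloor)}$ and $X\in\fr n'$ with
\[
\tau(g)\le k+\tau(\exp X),\qquad \|\exp X\|\le C\|g\|^{\nu(\lfloor t/2\rfloor)}.
\]

In a word representing $\exp X$, replace $\theta$ by $\sigma\exp D$ and move the letters $\sigma^{\pm1}$ to the right, where they cancel. Since the powers of $\sigma$ are bounded, $\exp X$ becomes a product of at most $C\|\exp X\|$ elements of a fixed compact subset of the nilpotent group $N\rtimes\exp(\R D)$. By (F4),
\[
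|X|\le C\|\exp X\|^t\le C\|g\|^{\nu(t)}.
\]

It remains to prove that $\tau(\exp X)\le C(1+|X|)$. We have $(I-e^{jD})^t=0$ for every $j$. Expanding and averaging over $j=1,\dots,J$ gives
\[
X=\frac1J\sum_{j=1}^J\sum_{i=1}^t(-1)^{i+1}\binom ti\,d\theta^{\,ij}(\sigma^{-ij}X)=\sum_{n=1}^{tJ}d\theta^{\,n}X_n .
\]
Here $X_n\in\fr n'$ and $|X_n|\le C|X|/J$, because each $i$ contributes at most once to a given $n$. For some $J\le C(1+|X|)$, all the $\exp X_n$ lie in $V$. As $\fr n'$ is abelian, $\exp X=\prod_n\theta^n(\exp X_n)\in V_{tJ+1}$.
\end{proof}

The next lemma is a quantitative form of the semigroup argument in \cite{ADS,source}, which rests on San Martin's \cite[Lemma 4.1]{SM}.

\begin{lemma}\label{lem:ss}
Let $L$ be connected and semisimple with finite center, and let $\theta$ be conjugation by $a\in L$, with $\Ad(a)$ neutral. Then $\tau(g)\le C(1+|g|)$.
\end{lemma}

\begin{proof}
Since the center is finite, every element with elliptic $\Ad$ lies in a compact subgroup. Write $a=b\exp E$ as in Lemma \ref{lem:JM}. Then $|a^k|\le C\log(2+|k|)$.

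For $\eta>0$ the element $a'=b\exp(E-\eta F)$ has elliptic $\Ad$. For small $\eta$ there is an open neighborhood $V'$ of $e$ with $V'a'\subset Va$. Choose $q\ge1$ with $(a')^{-q}\in V'$. Then $(Va)^q\supset V'(a')^q\supset B(\varepsilon)$ for some $\varepsilon>0$. Hence $V_{qj}\supset B(\varepsilon j)a^{-qj}\supset B(\varepsilon j/2)$ for all large $j$.
\end{proof}

In the next proposition $N$ may be smaller than the nilradical.

\begin{proposition}\label{prop:gen}
Let $G=R\rtimes L$, with $R$ simply connected and solvable and $L$ connected and semisimple with finite center. Let $N$ be a connected nilpotent subgroup with $[\g,\fr r]\subset\fr n\subset\fr r$. Let $\theta$ be a neutral automorphism that preserves $N$, has class at most $t$ on $N$, and induces an inner automorphism of $G/N$. Put
\[
\Lambda(k)=1+\sup\bigl\{\,\bigl|\Ad(w)|_{\fr n}\bigr| : w\in G\rtimes_\theta\Z,\ \|w\|\le k\bigr\}.
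\]
Then $\tau(g)\le C\bigl(\|g\|^2\Lambda(C\|g\|)\bigr)^{\nu(t)}$ for all $g\in G$.
\end{proposition}

\begin{proof}
The subgroup $N$ is closed, normal and simply connected, and $G/N=\R^d\times L$. On this quotient $\theta$ is conjugation by some $a\in L$. Sending $\theta$ to $a$ extends the projection $G\to G/N$ to a homomorphism on $G\rtimes_\theta\Z$, so $|gN|\le C\|g\|$. By Lemma \ref{lem:ss}, and the obvious estimate on $\R^d$, we have $g\in V_kN$ for some $k\le C\|g\|$. In view of \eqref{eq:corr} and Proposition \ref{prop:nil}, it suffices to prove that
\begin{equation}\label{eq:dist}
|x|_N\le C\|x\|^2\Lambda(C\|x\|),\qquad x\in N,
\end{equation}
where $\|x\|$ is computed in $G\rtimes_\theta\Z$.

We use the usual sorting of words. Let $Y_1,\dots,Y_d$ be a basis of a complement of $\fr n$ in $\fr r$. Take as letters the elements of the unit ball of $N$, together with $d+2$ further types: the elements $\exp(\xi Y_i)$ with $|\xi|\le1$ (one type for each $i$), the unit ball of $L$, and $(a^{-1}\theta)^{\pm1}$. The commutator of two further letters of different types lies in a fixed compact subset of $N$.

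Write $x$ as a word of length $n\le C\|x\|$. Extract its $N$-letters to the left, and then sort the other letters by type, using at most $n^2$ adjacent transpositions. Each extraction or transposition produces a left factor $wyw^{-1}$, where $y$ lies in a fixed compact subset of $N$ and $w$ is a word of length at most $n$. Such a factor has $N$-length at most $C\Lambda(Cn)$. The sorted word $\exp(\xi_1Y_1)\cdots\exp(\xi_dY_d)\,l\,(a^{-1}\theta)^j$, with $l\in L$, lies in $N$, so it is trivial. This proves \eqref{eq:dist}.
\end{proof}

We now return to $\Sigma$, under the hypotheses of Theorem \ref{thm:main}. By Proposition \ref{prop:local} and (F1), we can fix $p$ such that
\[
e\in\inte\cR_p\cap\inte\cC_p\quad\text{and}\quad \phi:=f_0^p\ \text{ satisfies }\ d\phi\in\Aut(\g)^0.
\]
Let $\pi:\tilde G=\tilde R\rtimes\tilde L\to G$ be the universal covering, and lift $\phi$ to $\tilde G$. Put $Z=\tilde L\cap\ker\pi$ in case (a), and $Z=\tilde L\cap Z(\tilde G)$ in case (b). In both cases $Z$ is discrete and central, $\pi(Z)\subset\cR\cap\cC$, and $\tilde L/Z$ has finite center; in case (b) the last claim is (F2).

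The automorphism $\phi$ fixes each $z\in Z$. Indeed, $\phi(z)$ is central and lies in a conjugate of $\tilde L$ by Malcev's theorem, so it lies in $\tilde L$. By (F1) it is congruent to $z$ modulo $\tilde R$. Thus $\phi$ descends to
\[
G'=\tilde G/Z=\tilde R\rtimes(\tilde L/Z).
\]
Choose a compact neighborhood $V$ of $e$ in $\tilde G$ with $\pi(V)\subset\cR_p\cap\cC_p$. Let $T'(r)$ be the infimum of those $k$ for which the image of $V_k$ in $G'$ contains the ball of radius $r$, both for $\theta=\phi$ and for $\theta=\phi^{-1}$.

\begin{lemma}\label{lem:transfer}
We have $T(r)\le C(r+T'(r))$.
\end{lemma}

\begin{proof}
Assume that $k=T'(r)$ is finite and take $\theta=\phi$. Lift $g\in B(r)$ to $\tilde g$ with $|\tilde g|\le r$. Then $\tilde g=vz$, with $v\in V_k$, $z\in Z$ and $\|z\|\le C(r+k)$. Since $\phi$ induces an inner automorphism of $\tilde G/\tilde R=\tilde L$, the projection onto $\tilde L$ extends to $\tilde G\rtimes_\phi\Z$. Hence $|z|_{\tilde L}\le C(r+k)$.

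Let $\tilde L=K_0A_0N_0$ be an Iwasawa decomposition. As $Z$ has finite index in the center of $\tilde L$, the subgroup $Z\times A_0N_0$ is closed and cocompact. It is therefore compactly generated and quasi-isometrically embedded \cite[Ch.~4]{CH}. So $z$ is a product of at most $C(r+k)$ elements of a fixed finite subset of $Z$. Their images in $G$ are fixed by $\phi$ and lie in $\cR_{pq}$ for a fixed $q$. Also $\pi(v)\in\cR_{pk}$. By \eqref{eq:R}, $g$ is reached in at most $C(r+k)$ steps. The argument for $\cC$ is the same, with $\theta=\phi^{-1}$.
\end{proof}

\subsection{A change of drift}

Again $N$ denotes the nilradical of $G$. Write $\fr l=\fr k\oplus\fr s$, where $\fr k$ is the sum of the compact simple ideals and $\fr s$ is the sum of the others, and let $K,S$ be the connected subgroups. The \emph{roots} of $\fr r$ are the diagonal entries $\lambda:\fr r\to\mathbb C$ of a triangular form of its action on $\g_{\mathbb C}$. They vanish on $\fr n$, and $\fr r$ is the sum of $\fr n$ and the centralizer of $\fr l$ in $\fr r$. We can therefore fix $Y\in\fr r$, commuting with $\fr l$, such that
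\begin{equation}\label{eq:Y}
\operatorname{Re}\lambda(Y)=0\ \Longrightarrow\ \operatorname{Re}\lambda=0\qquad\text{for every root }\lambda.
\end{equation}
Put
\[
\fr q=\R\delta_Y+\ad\fr s\subset\Der(\g),\qquad \fr h=\{X\in\g:\fr qX=0\},\qquad \mathcal W=\{Y,-Y\}\cup\fr s.
\]
Then $\fr h=(\fr h\cap\fr r)\rtimes\fr k$ and $Y\in\fr h$. Let $H$ be the connected subgroup with Lie algebra $\fr h$. The derivation $\delta_Y$ is diagonalizable and commutes with $\ad\fr s$. So $\fr q$ acts completely reducibly on $\g$ and on $\Der(\g)$, and
\[
\g=\fr h\oplus\fr q\g,\qquad \fr q\g=\fr s\oplus\fr q\fr r,\qquad \fr q\fr r\subset\fr n,
\]
where the products denote linear spans. Furthermore,
\begin{equation}\label{eq:span}
\fr q\fr v=\sum_{W\in\mathcal W}\fr v\cap\g^+(W)\qquad\text{for }\fr v=\g\text{ and for }\fr v=\fr r.
\end{equation}
Indeed, the right side is contained in $\fr q\fr v$ and is invariant under $\Ad(S)$ and $\delta_Y$. On the quotient of $\fr v$ by it, $\delta_Y$ vanishes and all elements of $\fr s$ have imaginary spectrum. As $\fr s$ has no compact ideal, $\fr q$ acts trivially on this quotient.

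Call $\psi\in\hat G$ \emph{adapted} if $\Ad(\psi)$ is neutral, lies in $\Aut(\g)^0$ and commutes with $\fr q$. Integer powers of adapted elements are adapted. Adapted elements, and elements of $H$, preserve $\fr h$ and each $\g^+(W)$ with $W\in\mathcal W$. An adapted $\psi$ commutes with $S$, because $\Ad(\psi)X-X$ is central for $X\in\fr s$, and $\fr s=[\fr s,\fr s]$.

\begin{lemma}\label{lem:layers}
Let $\psi$ be adapted. A word of length $k$ in $\psi^{\pm1}$ and a fixed compact subset of $H$ acts on $\fr h$ with norm at most $Ck^{s-1}$. The class of $\psi$ on $\fr h\cap\fr n$ is at most $s$.
\end{lemma}

\begin{proof}
Fix a layer $\g_i/\g_{i+1}$. The group $R$ acts on it through the abelian group $R/N$, and completely reducibly by (F3), hence diagonalizably over $\mathbb C$. By \eqref{eq:Y}, its action on the kernel of $\delta_Y$ in the layer is bounded.

By (F1), and since $\psi$ commutes with $S$, there is $\kappa$ in the compact group $K$ such that $\psi'=\kappa^{-1}\psi$ acts trivially on $G/N$. On the layer, $\psi'$ is thus central in the image of the normal subgroup $G\langle\psi\rangle$ of $\hat G$. By (F3) it acts semisimply there. It also acts neutrally, being the product of the commuting neutral operators $\kappa^{-1}$ and $\psi$. So it is elliptic on the layer.

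The actions of $R$, $K$ and $\psi'$ on the layer commute. Hence the group generated by $H$ and $\psi$ acts boundedly on each quotient $\fr h_i/\fr h_{i+1}$, where $\fr h_i=\fr h\cap\g_i$. In a suitable basis of $\fr h$, it therefore acts by block triangular matrices with at most $s$ diagonal blocks, all orthogonal. This gives the norm estimate. It also shows that $\ad(\fr h\cap\fr n)$ and the logarithm of the unipotent part of $\Ad(\psi)$ map $\fr h_i$ into $\fr h_{i+1}$, which bounds the class.
\end{proof}

From now on put $\mu=(s+1)\nu(s)$.

\begin{proposition}\label{prop:adapted}
Let $\psi$ be adapted. For the auxiliary system on $G$ with automorphism $\psi$ and any $V$, we have $\tau(g)\le C(1+|g|)^{\mu+1}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the subgroup $H$.} Apply Proposition \ref{prop:gen} to the universal covering of $H$, with the ideal $\fr h\cap\fr n$ and a neighborhood of $e$ that maps into $V$. The Levi factor is compact, and $\psi$ acts on $\fr h/(\fr h\cap\fr n)$ as the element $\kappa$ above. Lemma \ref{lem:layers} gives $t\le s$ and $\Lambda(k)\le Ck^{s-1}$. Therefore $\tau(h)\le Ck^\mu$ whenever $h\in H$ is a word of length at most $k$ in $H\rtimes_\psi\Z$, with letters in a fixed compact set.

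\emph{Step 2: expanded directions.} Fix $W\in\mathcal W$. We claim that
\begin{equation}\label{eq:fast}
\tau(\exp X)\le C\bigl(\log(2+|X|)\bigr)^\mu,\qquad X\in\g^+(W).
\end{equation}
Choose $\varepsilon>0$ such that $y=\exp(\varepsilon W)$ and $y^{-1}$ lie in $V$. The elements $y$ and $\psi$ preserve $\g^+(W)$ and commute modulo $N$, so they commute on each layer. Hence all eigenvalues of $\Ad(y\psi)$ on $\g^+(W)$ have modulus greater than $1$. Computing in $G\rtimes_\psi\Z$, we find $1\le n\le C\log(2+|X|)$ such that
\[
v=(y\psi)^{-n}\exp(X)(y\psi)^n\in V.
\]
Put $z=\psi^{-1}(y\psi)^{-n}\psi^{n+1}\in G$ and $l=\tau(z)$. If $W=\pm Y$, then $y\in H$, and Step 1 gives $l\le Cn^\mu$. If $W\in\fr s$, then $y$ commutes with $\psi$, so $z=y^{-n}$ and $l\le n$. In both cases
\[
\exp(X)\psi^{n+1+l}=(y\psi)^n(v\psi)(z\psi^l)\in(V\psi)^{n+1+l},
\]
which proves \eqref{eq:fast}.

\emph{Step 3: arbitrary points.} By \eqref{eq:span} there are $W_1,\dots,W_q\in\mathcal W$ with $\g=\fr h+\sum_i\g^+(W_i)$. The product of the unit ball of $H$ and the exponentials of the unit balls of the spaces $\g^+(W_i)$ is a neighborhood of $e$. Any $g\in B(r)$ is a product of at most $Cr$ elements of this neighborhood. Moving the $H$-factors to the left, we obtain
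\[
g=h\exp X_1\cdots\exp X_J,\qquad |h|_H\le Cr,\quad J\le Cr,\quad |X_j|\le e^{Cr},
\]
with each $X_j$ in some $\g^+(W_i)$. Since $\psi$ is neutral, for $l\ge1$ and $j\le J$ we have
\[
\log\bigl(2+|\Ad(\psi)^{-jl}X_j|\bigr)\le C(r+\log l).
\]
By Steps 1 and 2, $h$ and all the $\psi^{-jl}(\exp X_j)$ lie in $V_l$ as soon as $l\ge C(r+\log l)^\mu$. This holds for $l=\lceil C_1r^\mu\rceil$ if the constant $C_1$ is large enough. Then
\[
g\in V_l\,\psi^l(V_l)\cdots\psi^{Jl}(V_l)=V_{(J+1)l},
\]
and $(J+1)l\le Cr^{\mu+1}$.
\end{proof}

The element $\phi$ need not be adapted, but it is close to an adapted one in the following sense. The distortion estimate \eqref{eq:M} in the proof is known from the work of Guivarc'h \cite{Gu} and Osin \cite{Os} on the exponential radical. We include the short argument.

\begin{proposition}\label{prop:drift}
There are an adapted $\psi\in G\phi$ and an element $b\in S$ with $\Ad(b)$ elliptic on $\g$, such that $\gamma=b\psi=\psi b$ satisfies
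\[
|\phi^k\gamma^{-k}|\le C\log(2+|k|),\qquad k\in\Z.
\]
\end{proposition}

\begin{proof}
Let $\fr m\subset\fr n$ be the subalgebra generated by $\fr q\fr r$, with connected subgroup $M$. Let $\fr z$ be the centralizer of $\fr q$ in $\Der(\g)$, and let $Q\subset\Aut(\g)^0$ be its connected subgroup.

The algebra $\fr q$ acts trivially on $\Der(\g)/\ad\g$. For $\ad\fr s$ this is clear. For $\delta_Y$ it holds because $[\delta_Y,\cdot]$ is the hyperbolic part of $[\ad Y,\cdot]$, and so is a polynomial in that operator without constant term. Complete reducibility now gives
\[
\Der(\g)=[\fr q,\ad\g]+\fr z=\ad\fr m+\ad\fr s+\fr z.
\]
All three summands preserve $\fr m$, so $\ad\fr m$ is an ideal of $\Der(\g)$. The other two summands commute. Hence $\Aut(\g)^0=\Ad(M)\Ad(S)Q$, and we can write
\[
\phi=x\,a\,\psi,\qquad x\in M,\quad a\in S,\quad \Ad(\psi)\in Q.
\]
As $\Ad(\psi)$ commutes with $\fr q$, the element $\psi$ commutes with $S$, by the argument given before Lemma \ref{lem:layers}.

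Since $x$ acts trivially on the layers, $\alpha=a\psi$ is neutral. On $\fr s$ it acts as $a$ does. Lemma \ref{lem:JM}, applied in $S$, gives $a=b\exp E$. By (F2), $\Ad(S)\subset\mathrm{GL}(\g)$ is a finite covering of $\Aut(\fr s)^0$, so $\Ad(b)$ is elliptic on all of $\g$. Also $\ad E$ is nilpotent on $\g$. Thus $\Ad(a)$ is neutral on $\g$, and so is the commuting product $\Ad(\psi)=\Ad(a)^{-1}\Ad(\alpha)$. Hence $\psi$ is adapted.

For $k\in\Z$ we have
\[
\phi^k=x_k\alpha^k=x_k\exp(kE)\gamma^k,
\]
where $x_k\in M$ is a product of $|k|$ elements $\alpha^j(x^{\pm1})$ with $|j|\le|k|$. So $|x_k|_M$ is bounded by a polynomial in $|k|$. By Lemma \ref{lem:JM}, it remains to show that
\begin{equation}\label{eq:M}
|y|\le C\log(2+|y|_M),\qquad y\in M.
\end{equation}
By \eqref{eq:span}, $\fr m$ is generated by finitely many vectors $X_i$, each lying in some $\g^+(W)$. The $j$-th quotient of the lower central series of $\fr m$ is spanned by brackets of $j$ of these vectors. In the universal covering of $M$, the multiple by $\xi\in\R$ of such a bracket is represented in that quotient by the corresponding group commutator of $\exp(\xi X_{i_1}),\exp X_{i_2},\dots,\exp X_{i_j}$. Take a shortest lift of $y$ and remove its components one quotient at a time. By (F4), and because the group law is polynomial, this writes $y$ as a product of a bounded number of factors $\exp(\xi X_i)$, with $|\xi|$ bounded by a polynomial in $|y|_M$. Now \eqref{eq:log} gives \eqref{eq:M}.
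\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The exponential upper bound.} Proposition \ref{prop:gen} applies to $G'$, its nilradical and $\theta=\phi^{\pm1}$, by (F1). We always have $\Lambda(k)\le e^{Ck}$. Hence $T'(r)\le Ce^{Cr}$, and Lemma \ref{lem:transfer} gives $T(r)\le Ce^{Cr}$. In particular $\Sigma$ is controllable.

\emph{The alternative.} Take $\gamma=b\psi$ from Proposition \ref{prop:drift}. Suppose first that no positive power of $\gamma$ lies in $\inte\cS$. By \eqref{eq:S}, $\gamma^k\phi^{-k}\notin\inte\cR_{pk}$ for all $k\ge1$. This element has length at most $C\log(2+k)$. Therefore
\[
T\bigl(1+C\log(2+k)\bigr)>pk\qquad(k\ge1).
\]
Since $T$ is nondecreasing and $T\ge1$, (Exp) follows.

Suppose instead that $\gamma^q\in\inte\cS$ for some $q\ge1$. Choose a compact neighborhood $V$ of $e$ in $G$, invariant under conjugation by $b$, with $V\gamma^q\subset\cS$ and $V\gamma^{-q}\subset\cS^{-1}$. The sets $V_k$ for $\gamma^q$ coincide with those for the adapted element $\psi^q$. By Proposition \ref{prop:adapted},
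\[
g\gamma^{qk}\in(V\gamma^q)^k\subset\cS\qquad\text{whenever }k\ge C(1+|g|)^{\mu+1}.
\]
For $g\in B(r)$, apply this to $g\phi^{qk}\gamma^{-qk}$, whose length is at most $r+C\log(2+k)$. We obtain $g\phi^{qk}\in\cS$, that is, $g\in\cR_{pqk}$, provided that $k\ge C(r+\log(2+k))^{\mu+1}$. This holds for $k=\lceil C_2r^{\mu+1}\rceil$ with $C_2$ large. The same argument with $\gamma^{-q}$ and $\cS^{-1}$ gives $g\in\cC_{pqk}$. Thus (Pol) holds. The two cases plainly exclude each other.

\emph{Assertions 1--3.} By Lemma \ref{lem:transfer} it suffices to estimate $T'$.

In 1, \eqref{eq:span} gives $\fr q\fr r=0$. So $\fr n\subset\fr h$, $S$ acts trivially on $\fr n$, and $G\langle\phi\rangle$ is generated by $S$, $H$ and $\psi$. By Lemma \ref{lem:layers}, $\Lambda(k)\le Ck^{s-1}$ on $G'$. Proposition \ref{prop:gen} then bounds $T'$ by a polynomial, which excludes (Exp).

In 2, we have $G'=\tilde G$ and $\fr q=0$, so $\phi^{\pm1}$ are adapted. Their class is at most $s$ by Lemma \ref{lem:layers}, and Proposition \ref{prop:nil} applies.

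In 3, the semisimple case is Lemma \ref{lem:ss}. If $df_0$ is diagonalizable, it is elliptic, and we may choose the neighborhood $V\subset\tilde G$ to be $\phi$-invariant. Then $V_k=V^k\supset B(ck)$.
\end{proof}

\begin{remark}
The proof uses only \eqref{eq:S} and the fact that $\cR_1$ is compact and contains $e$. These properties hold at integer times for the continuous-time linear systems of \cite{ADS}, with measurable controls in a compact convex set containing $0$, if $f_0$ is the time-one map of the drift. So Theorem \ref{thm:main} also holds for those systems when the derivation has purely imaginary spectrum.
\end{remark}

\section{Examples}

In both examples $G$ is solvable, $\cR$ is open, and $df_0$ is the exponential of a nilpotent derivation. The systems thus satisfy the hypotheses of \cite{source}, as well as hypothesis (a).

\begin{example}\label{ex:aff}
Let $G$ be the group of increasing affine maps of $\R$, and let $U=[-\rho,\rho]^2$ with $\rho>0$. For $u=(u',u'')\in U$ put
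\[
b_u(x)=e^{u'}x+1+u'',\qquad f_u(g)=b_u\,g\,b_0^{-1}.
\]
Then $\cR_1$ is a neighborhood of $e$, and $\cR_k$ consists of the maps $b_{u_{k-1}}\cdots b_{u_0}b_0^{-k}$.

If $\rho\le1$, every $b_u$ maps $[0,\infty)$ into itself, so $g(k)\ge0$ for all $g\in\cR_k$. The translation $x\mapsto x-e^r$ has length at most $Cr$ by \eqref{eq:log}, and it does not lie in $\cR_k$ when $k<e^r$. Hence (Exp) holds.

If $\rho>1$, the set $\{b_u:u\in U\}$ contains a ball $B(\varepsilon)$. So $\cR_k\supset B(\varepsilon k)b_0^{-k}$ and $\cC_k\supset B(\varepsilon k)b_0^k$. Since $|b_0^k|\le C\log(2+k)$, we get $T(r)\le Cr$. Thus the pair $(G,f_0)$ alone does not determine which case occurs.
\end{example}

The next example iterates the classical obstruction $\dot z=x^2$ to small-time local controllability (see \cite{Su}), with chains of integrators between the squares. B\'enard and Breuillard \cite{BB} used obstructions of this kind, and an extension of the Lie algebra by the drift, in their study of biased random walks on nilpotent groups.

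\begin{example}\label{ex:nil}
Fix $\ell\ge2$ and positive integers $n_1,\dots,n_\ell$ with $n_\ell=1$. Put $w_0=0$ and $w_i=2w_{i-1}+n_i$. We construct a system on a simply connected nilpotent group such that
\begin{equation}\label{eq:lower}
s\le w_\ell,\qquad T(r)\ge c\,r^{(2n_1+1)\cdots(2n_{\ell-1}+1)}.
\end{equation}

\emph{The system.} Take coordinates $x_{i,j}$, for $1\le i\le\ell$ and $1\le j\le n_i$, and give $x_{i,j}$ the \emph{degree} $2^{i-1}$. Put
\[
P_i=\sum_{h<i}\sum_{j=1}^{n_h}x_{h,j}^{\,2^{i-h}},\qquad
X_0=\sum_{i=1}^\ell\Bigl(P_i\,\partial_{i,1}+\sum_{j=2}^{n_i}x_{i,j-1}\,\partial_{i,j}\Bigr),
\]
so that $P_1=0$. Let $\g$ be spanned by the vector fields $\omega\,\partial_{i,j}$, where $\omega$ is a monomial of degree less than $2^{i-1}$. These are the polynomial fields that lower the degree, while $X_0$ preserves it. So $\g$ is a finite-dimensional Lie algebra normalized by $X_0$. Such a monomial $\omega$ involves only the $x_{h,j}$ with $h<i$. Since $|x_{h,j}|\le P_i^{\,2^{h-i}}$, it satisfies
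\begin{equation}\label{eq:dom}
|\omega|\le\varepsilon P_i+C_\varepsilon\qquad\text{for every }\varepsilon>0.
\end{equation}

Give $x_{i,j}$ also the \emph{weight} $2w_{i-1}+j\le w_i$. The ratio $w_h/2^{h-1}$ increases with $h$. Hence a monomial of degree at most $2^{i-1}$ in the $x_{h,j}$ with $h<i$ has weight at most $2w_{i-1}$. Every element of $\g\oplus\R X_0$ therefore lowers the weight, and this algebra is nilpotent of class at most $w_\ell$. Its fields are triangular, hence complete. So the associated simply connected group acts on the coordinate space, with $\exp X$ acting as the time-one flow of $X$. Let $G=\exp\g$, let $U$ be the unit ball of $\g$, and put
\[
f_u(g)=\exp(X_0+u)\,g\,\exp(-X_0).
\]
The map $u\mapsto f_u(e)$ is the restriction of a diffeomorphism $\g\to G$, so $\cR$ is open. The depth is at most $w_\ell$.

\emph{The lower bound.} The element $g=\exp(-r\partial_{1,1})$ has length at most $Cr$. Suppose that $g\in\cR_k$. Since $X_0$ vanishes at the origin, there is a solution of $\dot x=(X_0+u(t))(x)$, with $u(t)\in U$, such that $x(0)=0$ and $x(k)=g(0)$. Put $z_{i,j}(t)=(-1)^jx_{i,j}(k-t)$ for $0\le t\le k$, and $z_{i,j}(t)=0$ for $t>k$. Then $z_{1,1}(0)=r$, the other coordinates vanish at $t=0$, and almost everywhere
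\[
\dot z_{i,1}=P_i+\eta_{i,1},\qquad \dot z_{i,j}=z_{i,j-1}+\eta_{i,j}\quad(j\ge2),\qquad \sum_j|\eta_{i,j}|\le\tfrac12P_i+C_0.
\]
Here $P_i=P_i(z(t))\ge0$, and the constant $C_0\ge4$, which comes from \eqref{eq:dom}, does not depend on $r$ or $k$.

Write $\hat y(\lambda)=\int_0^\infty e^{-\lambda t}y(t)\,dt$ and $Q_i(\lambda)=z_{i,1}(0)+\frac12\hat P_i(\lambda)$. The function $Q_i$ is nonincreasing. For $0<\lambda\le1$ the equations give
\[
\lambda^{n_i}\hat z_{i,n_i}(\lambda)=z_{i,1}(0)+\hat P_i(\lambda)+\sum_j\lambda^{j-1}\hat\eta_{i,j}(\lambda)\ge Q_i(\lambda)-C_0/\lambda.
\]
Assume $r\ge2C_0$, and put $t_1=r/(2C_0)$ and $t_{i+1}=t_i^{2n_i+1}$. We claim that $Q_i(1/t_i)\ge2C_0t_i$ for all $i$. For $i=1$ this is an equality. If it holds for some $i<\ell$, then $\hat z_{i,n_i}(1/t_i)\ge C_0t_i^{n_i+1}$. Since $P_{i+1}\ge z_{i,n_i}^2$, the Cauchy--Schwarz inequality gives
\[
Q_{i+1}(1/t_{i+1})\ge Q_{i+1}(1/t_i)\ge\frac{\hat z_{i,n_i}(1/t_i)^2}{2t_i}\ge\tfrac12C_0^2\,t_{i+1}\ge2C_0t_{i+1},
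\]
which proves the claim. Finally,
\[
0=z_{\ell,1}(k)-z_{\ell,1}(0)\ge\tfrac12\int_0^kP_\ell\,dt-C_0k\ge Q_\ell(1/t_\ell)-C_0k\ge 2C_0t_\ell-C_0k.
\]
So $k\ge t_\ell$, and \eqref{eq:lower} follows.
\end{example}

The examples yield the following complement to Theorem \ref{thm:main}.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Case (Exp) occurs under hypothesis (a) on a group of dimension two.
\item On the three-dimensional Heisenberg group there is a system with unipotent $df_0$ and open $\cR$ such that $cr^3\le T(r)\le Cr^3$.
\item Let $\beta(s)$ be the infimum of the numbers $\beta$ such that $T(r)=O(r^\beta)$ for every system of depth at most $s$ in case (Pol) of Theorem \ref{thm:main}. Then
\[
\beta(s)=s^{(1/2+o(1))\log_2s}\qquad(s\to\infty).
\]
The same formula holds if only nilpotent groups and unipotent $df_0$ are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
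Assertion 1 is Example \ref{ex:aff}. For 2, take $\ell=2$ and $n_1=n_2=1$ in Example \ref{ex:nil}. Then $\g=\operatorname{span}\{\partial_x,\,x\partial_z,\,\partial_z\}$, $X_0=x^2\partial_z$ and $w_2=3$. The lower bound is \eqref{eq:lower}. The upper bound is assertion 2 of Theorem \ref{thm:main}, since $\nu(3)=3$.

For 3, Theorem \ref{thm:main} gives $\beta(s)\le(s+1)\nu(s)+1$, and
\[
\log_2\nu(s)\le\sum_{0\le j\le\log_2s}(\log_2s-j)=\tfrac12(\log_2s)^2+O(\log s).
\]
Conversely, for $s\ge8$ let $\ell$ be the largest integer with $\ell2^\ell\le s$, so that $\ell=(1+o(1))\log_2s$. Take $n_i=2^i$ for $i<\ell$ in Example \ref{ex:nil}. Then $w_\ell=(\ell-1)2^\ell+1\le s$, and the system is in case (Pol) because $G$ is nilpotent. By \eqref{eq:lower},
\[
\log_2\beta(s)\ge\tfrac12\ell(\ell-1)=\bigl(\tfrac12+o(1)\bigr)(\log_2s)^2.\qedhere
\]
\end{proof}

\end{document}
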